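# Beyond Log-Gaussian: Convolutional ResNets and the KPZ Equation at Initialization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fully connected ReLU ResNet whose depth is proportional to its width is described at initialization by a single log-Gaussian factor. A convolutional ResNet carries a field of such factors, one per position. We determine the infinite-depth-and-width limit of this field for networks with $n$ channels, shared Gaussian filters and residual branches of order one, when the mean of the ReLU is removed by centring the filters or by random signs. On sequences of length proportional to $n$, at depth proportional to $n^2$, the logarithm of the squared feature norm converges to the solution of the Kardar–Parisi–Zhang (KPZ) equation, plus an independent Brownian motion created by weight sharing. Hypoactivation becomes a divergent renormalization, and interlayer correlations set the strength of the noise. We compute both. On shorter sequences and on images, with $N$ positions and depth $d$, the limit is log-Gaussian with variance $\sigma^2d/(nN)+\kappa d/n^2$. The proofs assume no conjecture. They rest on an expansion of hypoactivation to second order in $1/n$.

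## 1 Introduction

Wide random networks of fixed depth are Gaussian [2]. When the depth $d$ is comparable to the width $n$, the fluctuations of individual layers add up to an effect of order one. Hanin and Nica [3] showed that the result is a log-Gaussian factor for fully connected ReLU networks. Li, Nica and Roy [1] carried this picture over to ResNets. They found that skip connections bias the activations (*hypoactivation*) and correlate different layers, and they proved a log-Gaussian limit under a conjecture that bounds both effects. Later work describes finitely many inputs by stochastic differential equations [4, 5].

The ResNets used on images and sequences are convolutional. For these it is unclear even what the width should be. The experiments in [1, Appendix C.2] count channels times pixels, while recent simulations point to the number of channels and leave the joint limit open [10]. The established limit theory for convolutional networks fixes the depth, or sends the number of channels to infinity first [6–9]. At finitely many channels there is also numerical evidence of directed percolation scaling at the onset of chaos [11].

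We study the convolutional form of the architecture in [1], with the mean of the ReLU removed. Brock, De and Smith [12] identified this mean as a failure mode of unnormalized ResNets and removed it by standardizing the filters. We remove it by centring the filters, or by a variant of the Balanced ResNet of [1]. On long sequences the limit is then a stochastic *partial* differential equation, the KPZ equation of random interface growth [13].

Without skip connections or weight sharing, the squared norms would be partition functions of a directed polymer with independent weights, whose KPZ limit is known [14]. Both features destroy that representation. Shared filters couple the noise at all pairs of positions. Skip connections make the noise depend on the history of the norms that it drives. Since the limit appears at depth $n^2$, the resulting bias must be controlled to precision $o(n^{-2})$ per layer. For comparison, the conjecture in [1] asks for a bound $O(n^{-1})$ in a model with one position.

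Our contributions are the following.

- We prove that convolutional ResNets on sequences converge to the **KPZ equation**, with initial condition given by the input (Theorem 1). We know of no earlier derivation of this equation from a network with shared filters or skip connections.
- We prove a log-Gaussian limit on images and on shorter sequences. The **effective width** is of order $n\min(N,n)$, where $N$ is the number of positions (Theorem 2).
- We control **hypoactivation to second order**, and compute its leading contribution and the noise strength (Proposition 3).
- We give a **Balanced convolutional ResNet** that needs no renormalization. Its outputs and input-output derivatives stay of order one up to depth of order $n\min(N,n)$ (Theorem 5).

## 2 Main Results

| Notation | Description | Notation | Description |
|---|---|---|---|
| $n$, $d$ | Channels, depth | $\mathbb T=(\mathbb Z/L\mathbb Z)^D$ | Positions, $N=L^D$ |
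| $\alpha,\lambda>0$ | Skip and branch coefficients | $\mathcal B=\{-b,\dots,b\}^D$ | Filter support, $b\ge1$ |
| $\xi(x)\in\mathbb R^{n_{\rm in}}$ | Input at position $x$ | $p$ | Uniform law on $\mathcal B$ |
| $z^\ell(x)\in\mathbb R^n$ | Pre-activations | $P=\alpha^2\delta_0+\lambda^2p$ | Averaging kernel |
| $W^0,W^\ell_j,W^{\rm out}$ | Weights, i.i.d. $\mathcal N(0,1)$ entries | $\nu=\lambda^2b(b+1)/3$ | Variance of $P$ per coordinate |

*Table 1: Notation. Kernels are identified with convolution operators.*

The network is

$$
\begin{gathered}
z^0(x)=\frac{W^0\xi(x)}{\sqrt{n_{\rm in}}},\qquad z^{\rm out}(x)=\frac{W^{\rm out}z^d(x)}{\sqrt n},\\
z^{\ell+1}(x)=\alpha z^\ell(x)+\frac{\lambda}{\sqrt{n|\mathcal B|}}\sum_{j\in\mathcal B}W^{\ell+1}_j\,\Pi\,\psi\big(z^\ell(x+j),s^\ell(x+j)\big).
\end{gathered}\tag{1}
$$

Here $\Pi=I-\chi\mathbf 1\mathbf 1^{\top}/n$ with $\chi\in\{0,1\}$, so $\chi=1$ centres each filter over its input channels. The activation $\psi$ acts entrywise. It may depend on frozen marks $s^\ell_i(x)$, which are i.i.d. on a finite set and independent of the weights. Let $\gamma$ be the law of a pair $(u,s)$ formed by a standard Gaussian and an independent mark. We make three assumptions.

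- **Activation.** $\psi(cu,s)=c\psi(u,s)$ for $c>0$, $\mathbf{Var}_\gamma\psi=1$, and $\gamma(u\psi)^2<1$. Either $\chi=1$ or $\gamma(\psi)=0$.
- **Input.** There is a fixed $\bar\rho<1$ with $|\langle\xi(x),\xi(y)\rangle|\le\bar\rho\|\xi(x)\|\|\xi(y)\|$ for all $x\ne y$. The dimension $n_{\rm in}$ may grow, so $\xi(x)$ can be a patch or an embedding.
- **Size.** $n\to\infty$ and $\log^3n\le L=O(n)$, with $D,b,\alpha,\lambda,\psi$ and the output dimension fixed.

By homogeneity we take $\alpha^2+\lambda^2=1$. The main example is the **centred Vanilla ResNet**, with $\chi=1$ and $\psi(u)=\sqrt{2\pi/(\pi-1)}\,\max(u,0)$. It has no marks, so the shared weights are its only randomness. Centred networks with leaky ReLU, dropout, or the random signs of [1] drawn per neuron are also covered.

We will find constants $\omega_1,\omega_2\in\mathbb R$ and $\sigma^2,\kappa>0$ that depend only on $(D,b,\alpha,\chi)$ and the activation. Define

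$$
G_\ell(x)=\log\frac{\|z^\ell(x)\|^2}{n}-\ell\Big(\frac{\omega_1}{n}+\frac{\omega_2}{n^2}\Big).
$$

Then

$$
z^{\rm out}(x)=\exp\Big(\frac{d\omega_1}{2n}+\frac{d\omega_2}{2n^2}+\frac12G_d(x)\Big)\vec Z(x),\tag{2}
$$

where each $\vec Z(x)$ is a standard Gaussian vector. Informally, our main result says that on sequences $G$ solves

$$
\partial_t\mathcal H=\tfrac\nu2\,\partial_y^2\mathcal H+\tfrac\nu2(\partial_y\mathcal H)^2+\sigma\dot{\mathcal W},\qquad t=\ell/n^2,\quad y=x/n,
$$

up to a Brownian motion common to all positions. Here $\dot{\mathcal W}$ is space-time white noise. As usual [15], the solution is defined as $\mathcal H=\log\mathcal Z$, where $\mathcal Z$ solves the Itô equation

$$
\partial_t\mathcal Z=\tfrac\nu2\,\partial_y^2\mathcal Z+\sigma\mathcal Z\dot{\mathcal W},\qquad\mathcal Z(0,\cdot)=v_0.\tag{3}
$$

For continuous $v_0>0$ on a circle, (3) has a pathwise unique solution, which is continuous and strictly positive [18, 19].

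**Theorem 1 (KPZ limit).** *Let $D=1$ and $L/n\to L_*\in(0,\infty)$. Suppose that $\|\xi(x)\|^2/n_{\rm in}=v_0(xL_*/L)$ for a positive Lipschitz function $v_0$ on $\mathbb R/L_*\mathbb Z$. Then for every $t_0$, with linear interpolation,*

$$
G_{tn^2}(yL/L_*)\ \Longrightarrow\ \mathcal H(t,y)+\sqrt\kappa\,B_t-\frac{\kappa t}2\qquad\text{in }C\big([0,t_0]\times\mathbb R/L_*\mathbb Z\big),
$$

*where $B$ is a standard Brownian motion independent of $\mathcal H$.*

**Theorem 2 (Log-Gaussian limit).** *Let $D\ge2$, or let $D=1$ and $L=o(n)$. Suppose that $\|\xi(x)\|^2=n_{\rm in}$ for all $x$, and that*

$$
\frac{\sigma^2d}{nN}+\frac{\kappa d}{n^2}\longrightarrow\beta\in[0,\infty).\tag{4}
$$

*Then $\max_x|G_d(x)-G_d(0)|\to0$ in probability, and $G_d(0)\Rightarrow\mathcal N(-\beta/2,\beta)$.*

In both theorems, at depths $d\ge n$, the vectors $\vec Z(x)$ at finitely many distinct positions are asymptotically independent of each other and of $G$.

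To state the constants, put $f=(\psi-\gamma(\psi))^2-1$. Let $\mathcal C(\rho)=\mathbf E f(u,s)f(u',s')$, where $u,u'$ are standard Gaussians with correlation $\rho$ and the marks are independent.

**Proposition 3.** *The constants satisfy $\kappa\ge2\lambda^4/|\mathcal B|$ and*

$$
\sigma^2=\lambda^4\Big(\gamma(f^2)+2\sum_{j\ge1}\mathcal C(\alpha^j)\Big),\tag{5}
$$

$$
\omega_1=\lambda^4\sum_{j\ge1}(P^{j-1}p)(0)\Big(\mathcal C(\alpha^j)-\frac{\alpha^j}2\,\mathcal C'(\alpha^j)\Big)-\chi\lambda^2.\tag{6}
$$

The proof constructs $\omega_2$ and $\kappa$ by convergent series, which we do not evaluate.

**Remark 4.** The uncentred Vanilla ResNet is not covered. There the mean of the ReLU keeps different positions strongly correlated. Our centring acts separately at each filter offset, whereas [12] centres and rescales over the whole fan-in. All results concern initialization, and we make no claim about gradients of centred networks.

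### 2.1 Balanced Convolutional ResNets

The Balanced ResNet of [1] uses $\max(su,0)$ with a uniform random sign $s$. We draw one sign per neuron and apply it on both sides of the ReLU:

$$
\psi(u,s)=\sqrt2\,s\max(su,0),\qquad\chi=0.
$$

We call this the **odd Balanced ResNet**. In a fully connected layer the outer sign is absorbed by the weights, so the model has the same law as that of [1]. With shared filters the outer sign cannot be absorbed, and it removes the mean.

**Theorem 5.** *For the odd Balanced ResNet, Theorems 1 and 2 hold with*

$$
\omega_1=\omega_2=0,\qquad\sigma^2=5\lambda^4+4\alpha^2\lambda^2.
$$

*They also hold for the derivative of the network in the direction $\xi$, taken at any input that is nonzero at every position.*

Thus the coefficient of $d/n$ in the variance found in [1] is exactly the noise strength of the KPZ equation.

## 3 Consequences and Comparison to the Fully Connected Limit

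### 3.1 Vanishing and Exploding Norms

By (4), random growth or decay of the norm sets in at depth of order $n\min(N,n)$. Counting channels times pixels gives the right width while $N\ll n$. Beyond that point more pixels do not help, because a layer contains only $|\mathcal B|n^2$ weights.

At depth proportional to $n$ we have $\beta=0$, so the random factor of the fully connected theory disappears. The deterministic factor $e^{\omega_1d/2n}$ in (2) remains. At depth $n^2$ it is exponential in $n$ unless $\omega_1=0$. Hypoactivation therefore matters more here than in [1], where its effect at the critical depth is a constant factor.

### 3.2 Correlated Outputs and Non-Gaussian Fluctuations

The limit in Theorem 1 is not Gaussian at any $t>0$. Indeed, $\mathbf E\mathcal Z^k$ is an exponential moment of the pairwise intersection local times of $k$ Brownian paths [20]. Confining the paths to an interval of length $C/k$ gives $\log\mathbf E\mathcal Z^k\gtrsim k^3$, whereas a log-Gaussian law gives order $k^2$.

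Known results on the KPZ equation describe the limit further. With flat initial data on the line, its long-time fluctuations have size $t^{1/3}$ and the GOE Tracy–Widom law [21, 22]. On a fixed circle, $\mathcal H(t,y)-\mathcal H(t,0)$ converges as $t\to\infty$ to a Brownian bridge with variance $(\sigma^2/\nu)\,y(1-y/L_*)$ [23]. So two positions in the *same* network have different random scales. These statements concern the limiting equation, with $n\to\infty$ taken first.

## 4 Hypoactivation and Proof Ideas

Let $V_\ell(x)$ be the variance accumulated by a neuron at position $x$. It obeys an exact recursion

$$
V_{\ell+1}=PV_\ell+\lambda^2p(V_\ell F_\ell),
$$

where $F_\ell(x)$, of size $n^{-1/2}$, is the relative fluctuation of the squared activation norm. If $F$ were independent centred noise, this would be a discretization of (3). However, $F$ is correlated across layers, which produces the sum in (5). It also relaxes more slowly where $V$ grows more slowly. This is the mechanism for hypoactivation proposed in [1, Section 4].

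In a convolutional network a fluctuation feeds back on itself only when it returns to its own position. This explains the return probabilities in (6). As a formal check, set these probabilities to one, with $\chi=0$ and $f=2\max(u,0)^2-1$. At $\alpha=\lambda$, formula (6) then corresponds to a hypoactivation constant of about $-0.86$. The Monte Carlo estimate in [1] is $-0.876$.

The proof separates slow variables, the gradients of $h=\log V$, from fast variables, which measure how far the channels are from being Gaussian and independent across positions. At infinite width the fast variables contract. If they vanish they remain zero, whatever the profile $h$. These two facts let us write $VF$, up to $o(n^{-2})$, as a telescoping term, a martingale increment, and $V/n$ times a quadratic polynomial in $\nabla h$ (Lemma 7). The same lemma, applied at two distant positions, computes the effect of weight sharing.

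We then identify the limit through its martingale problem, following Bertini and Giacomin [15]. Correctors of this kind go back to the perturbed test function method [17]. Removing the errors in an approximate stochastic heat equation by local averaging is the strategy of Dembo and Tsai [16] for exclusion processes. Slow diffusion along a family of mean-field equilibria appears in [25].

## A Proof of Main Results

Put $d_*=n\min(n,N)$ and consider layers up to $d_{\max}=\lceil t_0d_*\rceil$, with $t_0$ fixed. Let $V_0(x)=\|\xi(x)\|^2/n_{\rm in}$. In both theorems $V_0$ is bounded above and below, and its forward differences satisfy $|\nabla V_0|\lesssim1/n$. We write $O_q(\cdot)$ for a bound in $L^q$ of the probability space.

We use the standard random walk estimates

$$
\|\nabla^iP^j\|_1\lesssim(1+j)^{-i/2}\ \ (i\le3),\qquad\|\nabla P^j\|_2^2\lesssim(1+j)^{-3/2},\qquad\|P^j-N^{-1}\|_2^2\lesssim(1+j)^{-1/2}.\tag{7}
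$$

They are uniform in $L$. The first follows by periodizing the estimate on $\mathbb Z^D$, and the others from Parseval's identity.

### A.1 The state and its one-layer update

Let $\mathcal F_\ell$ be generated by the weights and marks up to layer $\ell$, and write $\mathbf E_\ell$ for conditional expectation. Let $\psi^\ell(x)$ be the vector of activations. Given $\mathcal F_\ell$, the $n$ fields $z_i^{\ell+1}-\alpha z_i^\ell$ are independent centred Gaussians with covariance $\lambda^2S_\ell$, where

$$
S_\ell(x,y)=\frac1n\sum_jp(j)\langle\Pi\psi^\ell(x+j),\Pi\psi^\ell(y+j)\rangle.
$$

Define

$$
V_{\ell+1}(x)=\alpha^2V_\ell(x)+\lambda^2S_\ell(x,x),\qquad h_\ell=\log V_\ell,\qquad u^\ell_i(x)=z_i^\ell(x)/\sqrt{V_\ell(x)}.
$$

Note that $V_{\ell+1}$ is $\mathcal F_\ell$-measurable. We attach to $u_i^\ell(x)$ its mark without showing it in the notation.

For small $\eta>0$, let $H_\eta$ be the Hilbert space of functions $g(u,s)$ with squared norm $\sum_s\int(g^2+(\partial_ug)^2)e^{-\eta u^2}du$. Point evaluation $\delta_u\in H_\eta^*$ is continuous in $u$, and $\|\delta_u\|\lesssim e^{\eta u^2}$. For a nonempty finite set $A$ of positions, define

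$$
a^A_\ell=\frac1n\sum_{i=1}^n\ \bigotimes_{x\in A}\big(\delta_{u_i^\ell(x)}-\gamma\big)\in(H_\eta^*)^{\otimes A}.
$$

This tensor annihilates constants in each variable. The empirical law of the channels on $A$ is $\mu^A=\sum_{A'\subset A}a^{A'}\otimes\gamma^{\otimes A\setminus A'}$, with $a^\emptyset=1$. The **state** is $X=(a,h)$, with $h$ taken modulo constants. Its norm is

$$
\|X\|_{k,\eta}=\|a\|+\|\nabla h\|_\infty,\qquad\|a\|=\sup_{1\le|A|\le k}\|a^A\|.
$$

Put $F_x=a^x(f)-\chi a^x(\psi)^2$, and $F_{xy}=a^{\{x,y\}}(\psi\otimes\psi)-\chi a^x(\psi)a^y(\psi)$ for $x\ne y$. Let primes denote the next layer. Homogeneity of $\psi$ gives

$$
V'=PV+\lambda^2p(VF).\tag{8}
$$

Each channel receives new marks and moves independently by $u'=\theta u+\mathcal N(0,\Sigma)$, where $\theta_x=\alpha\sqrt{V(x)/V'(x)}$, $\Sigma_{xx}=1-\theta_x^2$, and

$$
\Sigma_{xy}=\lambda^2\sum_jp(j)\sqrt{\frac{V(x+j)V(y+j)}{V'(x)V'(y)}}\,F_{x+j,y+j}\qquad(x\ne y).\tag{9}
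$$

Let $Tg(u,s)=\mathbf Eg(\alpha u+\lambda Z,s')$ with $(Z,s')\sim\gamma$. We call a function indexed by some positions *local* if it depends on boundedly many coordinates of $X$, all within distance $b+1$ of those positions.

**Lemma 6.** *Fix $k\ge1$ and a sufficiently small $\eta$. The following hold on a ball about $X=0$, with radius and bounds independent of $n$ and $L$.*

*(a) $X_{\ell+1}=\Phi(X_\ell)+\Delta_{\ell+1}$, where $\Delta_{\ell+1}=a_{\ell+1}-\mathbf E_\ell a_{\ell+1}$. The map $\Phi$ has local components, does not depend on $n$, and is smooth with bounded derivatives. It fixes $0$ and preserves $\{a=0\}$.*

*(b) For $2\le j\le4$ and $|A_i|\le k$, the conditional joint cumulant of $\Delta^{A_1},\dots,\Delta^{A_j}$ is $n^{1-j}\Gamma_{A_1\dots A_j}(X_\ell)$. The function $\Gamma$ is local and takes values in the projective tensor product. It is smooth with bounded derivatives on a ball for $\|\cdot\|_{4k,11\eta}$. At $a=0$ it vanishes if the sets split into two nonempty groups with disjoint unions.*

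*(c) The derivative $\mathcal L=\Phi'(0)$ has the form*

$$
\mathcal L(a,h)=\big(\mathcal Aa,\ Ph+\lambda^2p\,a^{\cdot}(f)\big),\qquad(\mathcal Aa)^x=T^*a^x,
$$

*and $\|\mathcal A^j\|\lesssim\varrho^j$ for some $\varrho<1$. In particular $\sup_j\|\mathcal L^j\|<\infty$.*

*Proof.* (a) By (8) and (9), the quantities $\nabla h'$, $\theta$ and $\Sigma$ are smooth local functions of $X$. At $X=0$ we have $(\theta,\Sigma)=(\alpha,\lambda^2I)$.

The transition operator of one channel on $A$ has a Gaussian kernel. View it as a map from $L^2(e^{-\eta|v|^2}dv)$ to $H_\eta^{\otimes A}$. Its squared Hilbert–Schmidt norm is the integral of a polynomial times

$$
\exp\big(-(v-\theta u)^\top\Sigma^{-1}(v-\theta u)+\eta|v|^2-\eta|u|^2\big).
$$

The same holds for each derivative in $(\theta,\Sigma)$. At $(\alpha,\lambda^2I)$, write $v=\alpha u+\lambda g$. Since $|v|^2\le|u|^2+|g|^2$, the exponent is at most $-(1-\eta)|g|^2$. When $g=0$ it equals $-\eta\lambda^2|u|^2$. It is therefore negative definite, and remains so nearby.

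Hence the transition operator is compact on $H_\eta^{\otimes A}$ and smooth in $(\theta,\Sigma)$. Applying its adjoint to $\mu^A$ defines $\Phi$. If $a=0$, then $\Sigma$ is diagonal with entries $1-\theta_x^2$, so $\gamma^{\otimes A}$ is preserved.

(b) Cumulants add over independent channels. So $\Gamma$ is the integral, against $\mu^{\cup A_i}(du)$, of the joint cumulant for one channel started at $u$. That cumulant is a polynomial in Gaussian integrals of tensor products of the $\delta_v-\gamma$. It and all its derivatives in $(u,\theta,\Sigma)$ are $O(e^{5\eta|u|^2})$. They are square integrable against $e^{-11\eta|u|^2}$, which gives the smoothness. When $\Sigma$ is diagonal, distinct positions move independently, so the stated cumulants vanish.

(c) The $a$-component of $\mathcal L$ does not involve $h$, because $\{a=0\}$ is invariant. Let $\mathsf e(g)=\gamma(ug)$. The derivative of a standard bivariate Gaussian law in its correlation, at zero, is $\mathsf e\otimes\mathsf e$. Thus $(\mathcal Aa)^A=(T^*)^{\otimes A}a^A$, except that a pair $A=\{x,y\}$ has the extra term

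$$
\lambda^2\sum_jp(j)\,a^{\{x+j,y+j\}}(\psi\otimes\psi)\ \mathsf e\otimes\mathsf e.
$$

The operator $T$ is compact on $H_\eta\subset L^2(\gamma)$. On mean-zero functions its eigenvalues have modulus at most $\alpha$, so its powers decay geometrically there.

Since $T^*\mathsf e=\alpha\mathsf e$, the extra terms accumulated after $j$ steps have the form $\zeta_j(x,y)\,\mathsf e\otimes\mathsf e$. They satisfy

$$
\|\zeta_{j+1}\|_\infty\le\big(\alpha^2+\lambda^2\mathsf e(\psi)^2\big)\|\zeta_j\|_\infty+C\varrho_0^j\|a\|
$$

for some $\varrho_0<1$. The assumption $\mathsf e(\psi)^2<1$ finishes the proof. ∎

The $a$-component of $\Phi(X)-\mathcal LX$ is $O(\|a\|\|X\|)$. So in the equivalent norm $|a|=\sup_j\varrho^{-j}\|\mathcal A^ja\|$ there are $\varrho'<1$ and $c_0>0$ such that

$$
|a_{\ell+1}|\le\varrho'|a_\ell|+C\|\Delta_{\ell+1}\|\qquad\text{whenever }\|X_\ell\|\le c_0.\tag{10}
$$

With $k=1$ this involves only the one-position variables and $h$.

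### A.2 Mean calculation

We work on one or two disjoint copies of $\mathbb Z^D$, whose origins we call *base points*. The formulas for $\Phi$ and $\Gamma$ make sense there, with $h$ taken modulo a constant on each copy. Introduce a variable $\varepsilon$, which stands for $1/n$. Give $X$ weight 1 and $\varepsilon$ weight 2.

An **observable** is a sum $U=\sum_{m\ge0}U^{(m)}$ of polynomials in $(X,\varepsilon)$ of weight at most 4, with two properties:

- $U^{(m)}$ depends only on coordinates within distance $m$ of the base points.
- For some $k$ and every small $\eta$, the coefficients of $U^{(m)}$, as multilinear forms for $\|\cdot\|_{k,\eta}$, have norms decaying exponentially in $m$.

An observable is **fast** if it vanishes at $a=0$. In that case each $U^{(m)}$ can be taken fast.

Let $\omega^\circ=\omega_1^\circ\varepsilon+\omega_2^\circ\varepsilon^2$, with coefficients to be chosen. Define $\mathcal KU$ as the Taylor polynomial of weight 4, at $(X,\varepsilon)=0$, of

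$$
\prod_{\text{base points }o}\Big(e^{-\omega^\circ}\frac{V'(o)}{V(o)}\Big)\cdot\mathbf E\,U\big(\Phi(X)+\Delta\big).\tag{11}
$$

The expectation is computed from the cumulants $\varepsilon^{j-1}\Gamma(X)$.

The term $U^{(m)}$ involves polynomially many coordinates. By Lemma 6, $\mathcal K$ increases its range by at most $b+1$. It increases its norm by at most a polynomial in $m$, after $(k,\eta)$ is replaced by $(4k,11\eta)$. Hence $\mathcal K$ is a well-defined map on observables.

**Lemma 7 (Second-order expansion).** *For every fast observable $F$ there is a fast observable $U$ such that*

$$
F=U-\mathcal KU+\varepsilon\big(c_1+\Lambda(\nabla h)+Q(\nabla h)\big)+c_2\varepsilon^2.\tag{12}
$$

*Here $c_1,c_2$ are constants, and $\Lambda,Q$ are linear and quadratic observables in $\nabla h$ alone. Nothing depends on $\omega_2^\circ$, and $c_1$ does not depend on $\omega_1^\circ$.*

*Proof.* Write $\mathcal K=\mathcal K_0+\mathcal K_1$, where $\mathcal K_0U=U\circ\mathcal L$. A cumulant of order $j\ge2$ replaces $j$ factors of $X$ by $\varepsilon^{j-1}$, which has weight $2j-2\ge j$. So $\mathcal K_1$ never lowers the weight or the power of $\varepsilon$, and it raises at least one of them.

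If $U^{(m)}$ is fast, then $\mathcal K_0^jU^{(m)}$ is fast and has range at most $m+j(b+1)$. By Lemma 6(c), its norm is $O(\varrho^j\|U^{(m)}\|)$. Therefore $\mathcal G=\sum_{j\ge0}\mathcal K_0^j$ inverts $I-\mathcal K_0$ on fast observables.

Let $\pi U=U-U|_{a=0}$. Both $\pi$ and $\mathcal G$ preserve the weight and the power of $\varepsilon$. Hence the sum

$$
U=\sum_{i\ge0}(\mathcal G\pi\mathcal K_1)^i\,\mathcal GF
$$

is finite. It satisfies $(I-\mathcal K_0)U=F+\pi\mathcal K_1U$, that is,

$$
F=U-\mathcal KU+(\mathcal KU)|_{a=0}.
$$

The last term vanishes at $\varepsilon=0$, because $U$ is fast and $\Phi$ preserves $\{a=0\}$. It has weight at most 4, so it has the form stated. Finally, $\omega_1^\circ\varepsilon U$ has weight at least 3 and $\omega_2^\circ\varepsilon^2U$ has weight at least 5. ∎

From now on $U,c_1,c_2,\Lambda,Q$ denote the objects obtained from the observable $\lambda^2F_0$, with one base point. We choose $\omega_1^\circ=c_1$ and then $\omega_2^\circ=c_2-c_1^2/2$, so that

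$$
e^{\omega^\circ}=1+c_1\varepsilon+c_2\varepsilon^2+O(\varepsilon^3).
$$

The part of $U$ of weight 1 is $a^0(f_*)$, where $f_*=\lambda^2\sum_{j\ge0}T^jf$. The construction commutes with the reflection $x\mapsto-x$. Hence $\Lambda=\sum_y\Lambda_y(h(y)-h(0))$ with exponentially decaying coefficients $\Lambda_y=\Lambda_{-y}$.

To evaluate an observable on the network, set $\varepsilon=1/n$ and truncate its series at $m\le\ell_0:=\lceil\log^2n\rceil$. Two base points must be more than $4\ell_0$ apart. Since $L\ge\log^3n$, the relevant boxes embed in $\mathbb T$. Truncation changes the identities above by less than any power of $1/n$, and we absorb this into the error terms. We write $U_x$ for $U$ based at $x$, and $\hat V_\ell=e^{-\omega^\circ\ell}V_\ell$.

### A.3 Error bounds and the first layers

We now fix the parameters. The proof uses finitely many observables, apart from one family in Lemma 12 that involves only $h$ and one-position variables. Choose $k$ large enough for all of them and for their images under $\mathcal K$. Then set

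$$
q=1000(2+Dk),\qquad\bar\alpha=\frac{1+\alpha}2,\qquad\eta_0=\frac{(1-\bar\alpha)^2}{4q},\qquad r=n^{-0.49},
$$

and take $\eta\le\eta_0/(10kq)$ sufficiently small. A layer is **tame** if $n^{-1}\sum_ie^{\eta_0u_i(x)^2}\le2$ for every $x$. It is **good** if it is tame and $\|X\|\le r$.

Write $u'(x)=\theta_xu(x)+\sqrt{1-\theta_x^2}\,g(x)$, where each $g(x)$ is a standard Gaussian vector. Then $u_i'^2\le u_i^2+g_i^2$. Apply the Marcinkiewicz–Zygmund inequality in Hilbert space to the sum over channels. For a tame layer and $|A|\le k$, it gives

$$
\mathbf E_\ell\|\Delta^A_{\ell+1}\|^{10q}\lesssim n^{-5q}.\tag{13}
$$

The same bound holds for $\Delta_0=a_0-\mathbf Ea_0$.

**Lemma 8.** *Suppose layer $\ell$ is good. Let $\Psi$ be one of our observables, with no term of weight 0 and with weight-one part $\Psi_1$. Let $\mathcal V_\ell$ be the product of $\hat V_\ell$ over its base points. Conditionally on $\mathcal F_\ell$,*

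$$
\mathbf E_\ell[\mathcal V_{\ell+1}\Psi(X_{\ell+1})]=\mathcal V_\ell\big(\mathcal K\Psi(X_\ell)+O(r^5)\big),
$$

$$
\Psi(X_{\ell+1})-\mathbf E_\ell\Psi(X_{\ell+1})=\Psi_1(\Delta_{\ell+1})+O_q(rn^{-1/2})=O_q(n^{-1/2}).
$$

*A term of weight $j$ in $\Psi$, or in a product of two such observables, is $O_q(r^j)$ at $X_{\ell+1}$.*

*Proof.* Formula (11) is exact for a polynomial. The first claim is therefore Taylor's theorem, since $1/n\le r^2$. For the others, expand around $\Phi(X_\ell)=O(r)$ and use (13). In each case the term of range $m$ loses a polynomial factor in $m$, which its exponential decay absorbs. ∎

Let $\mathcal E$ be the event that, for all $\ell\le d_{\max}$:

- $n^{-1}\sum_i\exp(g_i^\ell(x)^2/4q)\le2$ for all $x$, where $g^0=u^0$ and positions with $\theta_x=1$ are omitted;
- $\|\Delta_\ell\|\le n^{-0.495}$ whenever $\ell=0$ or layer $\ell-1$ is tame.

Moment bounds of order $q$ and a union bound give $\mathbf P(\mathcal E)\to1$. Let $\mathcal E_0\in\mathcal F_{\ell_0}$ impose the same conditions for $\ell\le\ell_0$.

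**Lemma 9.** *For large $n$:*

*(a) On $\mathcal E_0$, each layer $\ell\le\ell_0$ is tame and satisfies $\max_x\|a^x_\ell\|+\|h_\ell-h_0\|_\infty\le n^{-0.494}$. Moreover $\|a_{\ell_0}\|\lesssim n^{-0.495}$.*

*(b) On $\mathcal E$, if layers $\ell_0,\dots,\ell-1$ are good, then layer $\ell$ is tame and $\|a_\ell\|\lesssim n^{-0.495}$.*

*Proof.* If all earlier values of $\theta$ are at most $\bar\alpha$, then $|u_i^\ell|\le\sum_j\bar\alpha^j|g_i^{\ell-j}|$. By convexity, layer $\ell$ is then tame. The bound on $\theta$ holds whenever $\nabla h$ and the one-position variables are small. Also, (8) is a convex combination, so

$$
\|h_{\ell+1}-h_0\|_\infty\le\|h_\ell-h_0\|_\infty+C\big(\max_x\|a_\ell^x\|+1/n\big).
$$

Since $\mathbf Ea_0^x=0$, induction using (10) with $k=1$ proves the first sentence of (a).

For several positions, let $\rho_0(x,y)$ be the input correlations. For $x\ne y$ define

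$$
\rho_{\ell+1}(x,y)=\alpha^2\rho_\ell(x,y)+\lambda^2\sum_jp(j)\,\mathcal J\big(\rho_\ell(x+j,y+j)\big),
$$

where $\mathcal J(\rho)$ is the covariance of $\psi$ at two $\rho$-correlated Gaussians with independent marks. Its Hermite expansion gives

$$
|\mathcal J(\rho)|\le\big(\mathsf e(\psi)^2+(1-\mathsf e(\psi)^2)\bar\rho\big)|\rho|\qquad\text{for }|\rho|\le\bar\rho.
$$

Thus $\sup_{x\ne y}|\rho_\ell(x,y)|$ decays geometrically.

We claim that, for fixed $\ell$, the measure $\mu_\ell^A$ is within $o(1)$ in norm of the Gaussian law with correlations $\rho_\ell$, uniformly over $|A|\le k$. This holds at $\ell=0$. For the induction step, take any sequence of sets $A$, and pass to a subsequence on which the relevant correlations converge. Then $\mu_\ell^A$ converges weakly, and $\theta,\Sigma$ converge by (9). So $\mathbf E_\ell\mu_{\ell+1}^A$ converges weakly to the claimed Gaussian law. It also converges in norm, because $\bigotimes_x\delta_{u(x)}$ is continuous, and is uniformly integrable by tameness. Adding $\Delta_{\ell+1}$ proves the claim.

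For a large fixed $\ell$, the state is therefore as small as we wish once $n$ is large. Iterating (10) completes (a) and proves (b). ∎

Fix a large $R$. On $\mathcal E_0$, let $\tau$ be the first $\ell\ge\ell_0$ at which the layer is not good, some $\hat V_\ell(x)$ leaves $[1/R,R]$, or $\ell=d_{\max}$. Off $\mathcal E_0$, put $\tau=\ell_0$. Constants may now depend on $R$. All estimates for layer $\ell$, and for the step from $\ell$ to $\ell+1$, carry an implicit factor $\mathbf 1\{\ell<\tau\}$.

### A.4 The corrected heat equation

Define

$$
J_\ell(x)=\hat V_\ell(x)U_x(X_\ell),\qquad M_{\ell+1}=J_{\ell+1}-\mathbf E_\ell J_{\ell+1},\qquad Y_\ell=e^{\omega^\circ}\hat V_\ell+pJ_\ell.
$$

Iterating $a^x_{\ell+1}=T^*a^x_\ell+\Delta^x_{\ell+1}+O(r^2)$ from layer 0 gives

$$
a_\ell^x=O_q(n^{-1/2}),\qquad\text{and hence}\qquad Y_\ell(x)-\hat V_\ell(x)=O_q(n^{-1/2}).\tag{14}
$$

By (12) and Lemma 8,

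$$
\lambda^2\hat V_\ell F=J_\ell-J_{\ell+1}+M_{\ell+1}+(e^{\omega^\circ}-1)\hat V_\ell+\tfrac1n\hat V_\ell(\Lambda+Q)+O(r^5).
$$

Substituting this into (8) yields

$$
Y_{\ell+1}=PY_\ell+pM_{\ell+1}+(P-I)(\hat V_\ell-Y_\ell)+(e^{\omega^\circ}-1)(p-I)\hat V_\ell+\tfrac1np\big(\hat V_\ell(\Lambda+Q)\big)+O(r^5).
$$

To treat $\Lambda$, use

$$
\hat V(x)\big(h(x+y)-h(x)\big)=\hat V(x+y)-\hat V(x)-\tfrac12\hat V(x)\big(h(x+y)-h(x)\big)^2+O(|y|^3r^3),
$$

and put $\tilde Q=Q-\frac12\sum_y\Lambda_y(h(y)-h(0))^2$.

The identity $\delta_y+\delta_{-y}-2\delta_0=\delta_{-y}*(\delta_y-\delta_0)^{*2}$ shows that a symmetric, exponentially decaying kernel of total mass zero is a sum of second differences of summable kernels. We obtain, for $\ell_0\le\ell<\tau$,

$$
Y_{\ell+1}=PY_\ell+pM_{\ell+1}+\sum_{i,j=1}^D\nabla_i\nabla_jE_\ell^{ij}+\frac1np\big(\hat V_\ell\,\tilde Q(\nabla h_\ell)\big)+O(r^5).\tag{15}
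$$

Here $E_\ell^{ij}(x)=O_q(n^{-1/2})$ by (14), and $r^5=n^{-2.45}$.

Let $\tilde Y$ equal $V_0$ up to layer $\ell_0$. After that, let it solve (15) with all forcing terms multiplied by $\mathbf 1\{\ell<\tau\}$. On $\mathcal E_0$, for $\ell_0\le\ell\le\tau$,

$$
Y_\ell=\tilde Y_\ell+P^{\ell-\ell_0}(Y_{\ell_0}-V_0),\qquad\|Y_{\ell_0}-V_0\|_\infty\lesssim n^{-0.494}.\tag{16}
$$

### A.5 Variance and pairwise covariances

Let $\varphi_\ell$ be deterministic functions on $\mathbb T$, indexed by an interval of layers in $[\ell_0,d_{\max}]$. Assume $\|\varphi_\ell\|_1\lesssim1$ and $\sum_\ell\|\varphi_{\ell+1}-\varphi_\ell\|_1\lesssim\log n$. Put

$$
I_1=\sum_\ell\|\varphi_\ell\|_2^2,\qquad I_2=\sum_\ell\|\varphi_\ell\|_1^2,\qquad I_3=\sum_\ell\|\varphi_\ell\|_1^4.
$$

**Lemma 10.** *With $\sigma^2$ as in (5), there is a constant $\kappa$, independent of $L$, such that*

$$
\begin{aligned}
\sum_{\ell<\tau}\mathbf E_\ell\langle\varphi_\ell,M_{\ell+1}\rangle^2={}&\sum_{\ell<\tau}\Big(\frac{\sigma^2}n\|\varphi_\ell\hat V_\ell\|_2^2+\frac\kappa{n^2}\langle\varphi_\ell,\hat V_\ell\rangle^2\Big)\\
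&+n^{-1/4}\,O_q\Big(\frac{I_1}n+\frac{I_2}{n^2}+\frac{1+\sqrt{I_3}}n\Big).
\end{aligned}\tag{17}
$$

*Consequently*

$$
\sum_{\ell<\tau}\langle\varphi_\ell,M_{\ell+1}\rangle=O_q\big(n^{-1/2}(I_1^{1/2}+I_3^{1/4})+n^{-1}I_2^{1/2}+n^{-5/8}\big).\tag{18}
$$

*Proof.* **Nearby positions.** Lemmas 6(b) and 8 give

$$
\mathbf E_\ell M_{\ell+1}(x)M_{\ell+1}(y)=\frac{\hat V_\ell(x)\hat V_\ell(y)}n\Big(\mathbf 1_{x=y}\,\gamma\big(f_*^2-(Tf_*)^2\big)+O(r)\Big).
$$

Since $f_*-Tf_*=\lambda^2f$, the constant equals $\lambda^2\gamma(f(2f_*-\lambda^2f))$, which is (5). Pairs within distance $4\ell_0$ thus give the first term of (17), with error $O(\ell_0^DrI_1/n)$. Including these pairs in the $\kappa$ term costs less than this.

**Distant positions.** With two base points $x,y$, consider the observable

$$
\mathcal K(U_xU_y)-(\mathcal KU_x)(\mathcal KU_y),
$$

where products are truncated at weight 4. It vanishes at $\varepsilon=0$. It also vanishes at $a=0$, because all cumulants joining the two copies then vanish. So it equals $\varepsilon F^{[2]}$ for a fast observable $F^{[2]}$. By Lemma 8,

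$$
\mathbf E_\ell M_{\ell+1}(x)M_{\ell+1}(y)=n^{-1}\hat V_\ell(x)\hat V_\ell(y)F^{[2]}(X_\ell)+O(r^5).
$$

Apply Lemma 7 to $F^{[2]}$, and define $\kappa$ as the resulting constant $c_1$. Lemma 8 turns the right side into

$$
\frac\kappa{n^2}\hat V_\ell(x)\hat V_\ell(y)+\frac1n\big(J^{[2]}_\ell-J^{[2]}_{\ell+1}+M^{[2]}_{\ell+1}\big)(x,y)+O(r^5).
$$

Here $J^{[2]}=O_q(r)$, and $M^{[2]}=O_q(n^{-1/2})$ is a martingale difference.

Multiply by $\varphi_\ell(x)\varphi_\ell(y)$ and sum. After summation by parts in $\ell$, the $J^{[2]}$ terms are $O_q\big(r(\log n+n^{2/q})/n\big)$. The factor $n^{2/q}$ comes from bounding the term at $\tau$ by the maximum over layers. The martingale is $O_q(n^{-3/2}\sqrt{I_3})$ by Burkholder's inequality, and the last term is $O(r^5I_2)$. This proves (17).

For martingale differences $\zeta_{\ell+1}$, the Burkholder–Rosenthal inequality [24] states that

$$
\Big\|\sum\zeta_{\ell+1}\Big\|_{L^q}\lesssim\Big\|\sum\mathbf E_\ell\zeta_{\ell+1}^2\Big\|_{L^{q/2}}^{1/2}+\Big(\sum\mathbf E|\zeta_{\ell+1}|^q\Big)^{1/q}.
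$$

In our case the last term is $O(n^{-1/2}I_3^{1/4})$, which gives (18). ∎

### A.6 Regularity and averaging

**Lemma 11.** *Uniformly over positions and layers up to $d_{\max}$, and over $m\ge0$,*

$$
\nabla P^m\tilde Y_\ell(x)=O_q\big(n^{-1/2}(1+m)^{-1/4}+n^{-5/8}\big),\tag{19}
$$

$$
\tilde Y_\ell(x)-\tilde Y_{\ell'}(y)=O_{q/2}\big((|x-y|/n)^{1/2}+(|\ell-\ell'|/d_*)^{1/4}\big).\tag{20}
$$

*With probability tending to one, layer $\tau$ is good and $\max_{\ell\le\tau}\|\hat V_\ell-\tilde Y_\ell\|_\infty\lesssim r$.*

*Proof.* We apply Duhamel's formula to (15). By (7), the kernels that occur obey the following bounds, up to constants, when summed over $j\lesssim n^2$. Convolving with $p$ does not increase them.

| Kernel $\varphi_j$ | $I_1$ | $I_2$ | $I_3$ | $\sum\lVert\nabla\nabla\varphi_j\rVert_1$ | $\sum\lVert\varphi_j\rVert_1$ |
|---|---|---|---|---|---|
| $\nabla P^{m+j}$ | $(1+m)^{-1/2}$ | $\log n$ | $(1+m)^{-1}$ | $(1+m)^{-1/2}$ | $n$ |
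| $P^j(\delta_x-\delta_y)$, distance $m$ | $m$ | $mn$ | $m^2$ | $\log2m$ | $mn$ |
| $P^j$, $j<m$ | $\sqrt m+m/N$ | $m$ | $m$ | $\log2m$ | $m$ |

For (19), use the first row. Bound the martingale by (18), the $E$ terms by $O_q(n^{-1/2})$, and the remaining forcing by the deterministic bound $O(r^2/n)$.

For fixed $m$, we have $P^m\nabla h_\ell(x)=\nabla P^m\hat V_\ell(x)/\hat V_\ell(x)+O_m(r^2)$. Combining this with (14), (16) and (19) gives

$$
P^m\nabla h_\ell(x)=O_q\big(n^{-1/2}(1+m)^{-1/4}\big)\qquad(n\le\ell<\tau),\tag{21}
$$

with a constant independent of $m$ once $n$ is large enough in terms of $m$.

Taking $m=0$, the $\tilde Q$ term in (15) is $O_{q/2}(n^{-2})$ for $\ell\ge n$. Its total contribution from earlier layers is $O(r^2)$. The second row of the table now gives the spatial part of (20).

The spatial bound implies $(P^m-I)\tilde Y_\ell=O_{q/2}(m^{1/4}n^{-1/2})$. Together with the third row, this gives the temporal part.

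By (19) and a union bound, $\max|\nabla\tilde Y|\le n^{-0.495}$ with probability tending to one. On $\mathcal E$, layer $\tau$ is tame and $\|a_\tau\|\lesssim n^{-0.495}$ by Lemma 9. Also $\|\nabla h_\tau\|_\infty\lesssim r$ by (8). Since $U$ is fast, $Y_\tau-\hat V_\tau=O(n^{-0.495})$. Then (16) gives $\|X_\tau\|\lesssim n^{-0.494}=o(r)$, so layer $\tau$ is good. The last claim follows from (16) and Lemma 9(a). ∎

The $\tilde Q$ term has an effect of order one after $n^2$ layers. We now show that it averages to a constant growth rate.

**Lemma 12.** *There is a constant $c_3$, independent of $L$, such that, uniformly in $x$ and $d\le d_{\max}$,*

$$
\sum_{\ell_0\le\ell<d\wedge\tau}\hat V_\ell(x)\Big(\frac1n\tilde Q_x(\nabla h_\ell)-\frac{c_3}{n^2}\Big)\longrightarrow0\qquad\text{in }L^2.
$$

*Proof.* Let $\Xi$ be a centred Gaussian field of one-position variables with covariance $\Gamma(0)$ and with zero $h$-component. Its values at distinct positions are independent. For fixed $m$, put $\Psi=\sum_{j<m}\tilde Q\circ\mathcal L^j$. Up to terms of weight at least 3,

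$$
\tilde Q=\Psi-\mathcal K\Psi+c_{3,m}\,\varepsilon+\tilde Q\circ\mathcal L^m,\qquad c_{3,m}=\sum_{j<m}\mathbf E\tilde Q(\mathcal L^j\Xi).
$$

Multiply by $\hat V_\ell/n$, sum over layers, and apply Lemma 8. The telescoping term is $O_q(n^{2/q}r^2/n)$ and the martingale is $O_q(r^2)$. The terms of higher weight contribute $O(nr^3)$. All three tend to zero for fixed $m$.

The $h$-component of $\mathcal L^mX$ is

$$
P^mh+\lambda^2\sum_{j<m}P^{m-1-j}p\,a^\cdot(T^jf).\tag{22}
$$

At $X=X_\ell$ with $\ell\ge n$, its gradient is $O_q(n^{-1/2}m^{-1/4})$ by (7), (14) and (21). So $\tilde Q\circ\mathcal L^m$ contributes $O(m^{-1/2})+o(1)$ in $L^2$.

At $X=\Xi$, independence and the second bound in (7) show that the gradient of (22) has variance $O(m^{-3/2})$. Hence $c_{3,m}$ converges to a limit $c_3$. Let $n\to\infty$ and then $m\to\infty$. ∎

We can now define the constants in the theorems:

$$
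\omega_1=c_1,\qquad\omega_2=c_2-c_1^2/2+c_3.
$$

### A.7 The limit theorems

Pass to a subsequence along which

$$
\frac{d_*}{nN}\to\beta_1,\qquad\frac{d_*}{n^2}\to\beta_2,\qquad\frac Ln\to L_*\in[0,\infty).
$$

Rescale depth by $d_*$ and space to the unit torus. By (20) and Kolmogorov's criterion, $(\tilde Y,\tau/d_*)$ is tight. Let $(w,\tau_*)$ be a limit point. By Lemma 11, $w\in[1/R,R]$ up to time $\tau_*$. If $\tau_*<t_0$, then $w(\tau_*,\cdot)$ takes one of the values $R$ or $1/R$. In particular $\tau_*>0$.

Test (15) against $N^{-1}\phi(x/L)$, where $\phi$ is smooth, and is constant if $L_*=0$. The $E$ terms vanish in the limit: they are zero for constant $\phi$, and $O_q(d_*L^{-2}n^{-1/2})$ otherwise. Lemmas 10 and 12 show that

$$
\langle w_{t\wedge\tau_*}-w_0,\phi\rangle-\beta_2\int_0^{t\wedge\tau_*}\Big\langle w,\ \frac{\nu}{2L_*^2}\nabla^2\phi+c_3\phi\Big\rangle\,dt'\tag{23}
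$$

is a continuous martingale with quadratic variation

$$
\int_0^{t\wedge\tau_*}\big(\beta_1\sigma^2\langle w^2,\phi^2\rangle+\beta_2\kappa\langle w,\phi\rangle^2\big)\,dt'.\tag{24}
$$

The Laplacian term is absent for constant $\phi$. The filtration is the right-continuous one generated by $(w_t,t\wedge\tau_*)$, and (18) supplies uniform integrability.

*Proof that $\kappa\ge2\lambda^4/|\mathcal B|$.* Let $\Omega$ be the sum of the squares of all weights in layer $\ell+1$. Its variance is $2|\mathcal B|n^2$. For a function $\Psi$ of those weights, differentiating the Gaussian density gives

$$
\mathbf{Cov}(\Psi(W),\Omega)=\frac{d}{dc}\mathbf E\Psi(cW)\Big|_{c=1}.
$$

Scaling the weights by $c$ replaces $\Sigma$ by $c^2\Sigma$, and leaves $\theta$ and $V_{\ell+1}$ unchanged. By the smoothness established in Lemma 6, on a good layer,

$$
\mathbf{Cov}_\ell(M_{\ell+1}(x),\Omega)=\hat V_\ell(x)\big(\lambda^2\gamma((u^2-1)f_*)+O(r)\big).
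$$

Homogeneity gives $\gamma((u^2-1)f)=\gamma(u\,\partial_uf)=2\mathbf{Var}_\gamma\psi=2$. Since $T(u^2-1)=\alpha^2(u^2-1)$, we also have $\gamma((u^2-1)f_*)=2$. Write a bar for the spatial average. Cauchy–Schwarz gives

$$
\mathbf E_\ell\,\overline{M}_{\ell+1}^{\,2}\ \ge\ \frac{2\lambda^4+o(1)}{|\mathcal B|n^2}\ \overline{\hat V}_\ell^{\,2}.
$$

Compare this with (24), for $\phi=1$, $V_0=1$ and $t\downarrow0$. We get $\beta_1\sigma^2+\beta_2\kappa\ge2\beta_2\lambda^4/|\mathcal B|$. The constant $\kappa$ does not depend on $L$, and $\beta_1/\beta_2=\lim n/N$ can be made arbitrarily small. ∎

*Proof of Theorem 1.* Measure depth in units of $n^2$ and space on $\mathbb R/L_*\mathbb Z$. The drift operator in (23) becomes $\frac\nu2\partial_y^2+c_3$. The integrand of (24) becomes $\sigma^2\int w^2\phi^2+\kappa(\int w\phi)^2$.

Up to $\tau_*$, the field $w$ is bounded above and below. The martingales (23) therefore define a cylindrical martingale on $L^2$, against which we can integrate $1/w$. By Lévy's characterization, the result is a stopped Wiener process with spatial covariance $\sigma^2\delta(y-y')+\kappa$. On an enlarged probability space it extends to $\sigma\mathcal W+\sqrt\kappa B$, with $\mathcal W$ and $B$ independent. Thus, up to $\tau_*$,

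$$
dw=\big(\tfrac\nu2\partial_y^2w+c_3w\big)\,dt+w\,(\sigma\,d\mathcal W+\sqrt\kappa\,dB).
$$

Itô's product rule and uniqueness for (3) give

$$
w=\mathcal Z\exp\big(\sqrt\kappa B_t-\kappa t/2+c_3t\big)\qquad\text{up to }\tau_*.
$$

The right side is continuous and strictly positive, and its law does not depend on $R$. So the probability of stopping early tends to zero as $R\to\infty$, and the unstopped field $\hat V$ converges to it.

Finally, $\|z^\ell(x)\|^2/n=V_\ell(x)(1+a^x_\ell(u^2))$. Hence $G_\ell=\log\hat V_\ell-c_3\ell/n^2+o(1)$ uniformly, in probability. ∎

*Proof of Theorem 2.* Since $\sigma^2,\kappa>0$, condition (4) gives $d=O(d_*)$.

If $L_*=0$, then $w$ is constant in space by (20). If $L_*>0$, then $D\ge2$ and $\beta_1=0$. By (23) and (24), each nonconstant real Fourier mode of $w$ then starts at zero, has linear drift, and has quadratic variation growing in proportion to its own square. Gronwall's inequality shows that it remains zero.

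In both cases, taking $\phi=1$ shows that $e^{-\beta_2c_3t}w_t$ is, up to $\tau_*$, a mean-one geometric Brownian motion with variance rate $\beta_1\sigma^2+\beta_2\kappa$. Remove the stopping as before, and evaluate at a subsequential limit of $d/d_*$. ∎

For the statement about the vectors $\vec Z(x)$, condition on $\mathcal F_d$. They are then jointly Gaussian, and the correlation between positions $x\ne y$ is the cosine of the angle between $z^d(x)$ and $z^d(y)$. On a good layer this is $O(|a_d^{\{x,y\}}(u\otimes u)|)=O(r)$.

### A.8 The hypoactivation constant

*Proof of Proposition 3.* Only (6) remains. Let $\mathrm{He}_i$ be the orthonormal Hermite polynomials and $f_i=\gamma(f\,\mathrm{He}_i)$, so that $\mathcal C(\rho)=\sum_{i\ge1}f_i^2\rho^i$.

One layer multiplies the conditional mean of the $i$-th Hermite mode by $\theta^i=\alpha^i(V'/V)^{-i/2}$. Including the prefactor $V'/V$ in (11), the weight-two part of $\mathcal K[a^0(f_*)]$ is $\dot h\,a^0(g_*)$. Here $\dot h$ is the linear part of $h'(0)-h(0)$, and

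$$
g_*=\lambda^2\sum_{i\ge1}\Big(1-\frac i2\Big)\frac{\alpha^i}{1-\alpha^i}\,f_i\,\mathrm{He}_i.
$$

The weight-two part of $U$ is therefore $\mathcal G\Psi$, where $\Psi=\dot h\,a^0(g_*)-\chi\lambda^2a^0(\psi)^2$. It follows that $c_1=\sum_{j\ge0}\mathbf E\Psi(\mathcal L^j\Xi)$.

This is the mean of $\Psi$ in the stationary linear recursion $X_{\ell+1}=\mathcal LX_\ell+\Xi_{\ell+1}$, driven by independent copies of $\Xi$. In that recursion,

$$
\mathbf E\,a^x_{\ell-j}(g_1)\,a^y_\ell(g_2)=\mathbf 1_{x=y}\mathbf{Cov}_\gamma(g_1,T^jg_2),\qquad h_{\ell+1}-h_\ell=\lambda^2\sum_{j\ge0}(P^j-P^{j-1})\,p\,a^\cdot_{\ell-j}(f),
$$

with the convention $P^{-1}=0$. Summation by parts gives

$$
\begin{aligned}
c_1+\chi\lambda^2&=\lambda^2\sum_{j\ge0}(P^jp)(0)\,\gamma\big(f\,T^j(I-T)g_*\big)\\
&=\lambda^4\sum_{j\ge0}(P^jp)(0)\sum_{i\ge1}\Big(1-\frac i2\Big)\alpha^{i(j+1)}f_i^2,
\end{aligned}
$$

which is (6). ∎

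### A.9 Balanced ResNets and their input-output derivatives

*Proof of Theorem 5.* Here $\gamma(\psi)=0$, $\gamma(\psi^2)=1$ and $\gamma(u\psi)^2=1/2$, so the activation assumption holds. We have $f=2u^2\mathbf 1\{su>0\}-1$, which gives $\gamma(f^2)=5$ and $\mathcal C(\rho)=2\rho^2$. Formula (5) becomes $\sigma^2=5\lambda^4+4\alpha^2\lambda^2$, and (6) gives $\omega_1=0$.

Also $f_*=\lambda^2f+\alpha^2(u^2-1)$, whose average over the sign is $u^2-1$. Therefore, exactly,

$$
\mathbf E_\ell\big[V_{\ell+1}(x)\,a^x_{\ell+1}(f_*)\big]=\alpha^2V_\ell(x)\,a^x_\ell(u^2-1)=V_\ell(x)\big(a_\ell^x(f_*)-\lambda^2F_x\big).
$$

So the construction in Lemma 7 stops at $U=a^0(f_*)$, with no remainder. Hence $c_2$, $\Lambda$, $Q$ and $c_3$ all vanish, and $\omega_2=0$.

For derivatives we use the argument of [1, Appendix B.6]. At an input that is nonzero at every position, all pre-activations are almost surely nonzero. Given all the weights and the earlier signs, the gates $\mathbf 1\{s_i^\ell(x)z_i^\ell(x)>0\}$ are independent fair coins. Thus the gates are i.i.d. and independent of the weights, whatever the input.

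Since $\psi(u,s)=\sqrt2\,u\mathbf 1\{su>0\}$, the derivative in the direction $\xi$ and the forward pass on the input $\xi$ are the same function of the weights and their respective gates. They have the same law, jointly over all layers and positions. ∎
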